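\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{\LARGE \bf The Algorithmic Price of Model Mismatch\\ in Inverse Problems with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative network cannot represent signals outside its range, and a standard remedy is to add a sparse innovation. With latent dimension $k$ and sparsity $l$, about $k+l$ measurements determine such a signal. The known reduction of this problem to projections onto the range assumes that the range is incoherent with sparse vectors. We determine what is possible without that assumption. First, we give a linearly convergent algorithm, for linear and nonlinear problems, that works for arbitrary ReLU networks. It uses projections on random subsets of the coordinates and needs about $kl$ measurements, or about $kl/\lambda$ if $2^{O(\lambda)}$ projections per iteration are allowed. Second, we prove matching lower bounds. If one-way functions exist, then polynomial-time recovery needs $(kl)^{1-\eta}$ measurements for every $\eta>0$, even for networks whose weighted projections are all exactly computable in polynomial time. If only the ordinary projection is tractable, essentially no compression is possible. Given exponentially secure pseudorandom generators, the tradeoff $kl/\lambda$ is optimal up to logarithmic factors.
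\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

A generative network $G:\R^k\to\R^n$ can take the place of sparsity as the prior in an ill-posed inverse problem. Bora et al.~\cite{bora} showed that roughly $k$ random measurements determine any signal in its range $\cS$. Real signals, however, do not lie in $\cS$, and an estimate confined to $\cS$ stops improving as measurements are added. Dhar, Grover and Ermon~\cite{dhar} therefore proposed the model
\begin{equation}\label{eq:model}
x=u+v,\qquad u\in\cS,\quad \norm{v}_0\le l .
\end{equation}
They proved that roughly $k+l$ measurements suffice, whatever the weights of the network. Their theorem does not bound the cost of decoding.

Hegde~\cite{hegde} asked for the algorithmic counterpart of these results, and proposed to obtain it by reduction to one primitive: Euclidean projection onto $\cS$. For the model~\eqref{eq:model}, that reduction needs an extra hypothesis. The range must be \emph{incoherent} with sparse vectors, meaning that
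\[
|\langle u-u',v-v'\rangle|\le\mu\norm{u-u'}\norm{v-v'}
\]
for all $u,u'\in\cS$ and all $l$-sparse $v,v'$, with $\mu<1$ suitably small.

This is a serious restriction. It fails as soon as two distinct outputs of the network differ in at most $2l$ coordinates, and $\mu$ is close to one whenever the network can make an almost local edit, such as changing the color of an eye. Good generative models are expected to make such edits. Nor is the hypothesis needed statistically: it serves to identify $u$ and $v$ separately, whereas we only want their sum. This leaves a basic question. \emph{If we can project onto the range of an arbitrary network, how many measurements do we need to correct its mismatch efficiently?}

\subsection{Contributions}

We answer this question with matching upper and lower bounds. In this overview we suppress the depth of the network and logarithmic factors, and we assume $kl\le n$.

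\textbf{Contribution I} is an algorithm that needs no incoherence (Theorem~\ref{thm:upper}). Its primitive is \emph{masked} projection, which fits the network to a given subset of the coordinates. This is the oracle of~\cite{hegde}, applied to $G$ with some output neurons deleted. The algorithm converges linearly for every objective whose condition number, restricted to an enlarged version of the model~\eqref{eq:model}, is below two. In compressive sensing it makes $O(e^\lambda)$ oracle calls per iteration and recovers the signal stably from
\[
m\approx l+kl/\lambda
\]
measurements, for any $1\le\lambda\le l$. In particular, polynomially many calls suffice when $m\approx kl$.

\textbf{Contribution II} shows that neither the stronger oracle nor the product $kl$ can be avoided (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). Assuming only that one-way functions exist, we construct two families of polynomial-size ReLU networks.
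\begin{itemize}
\item In the first, ordinary projection is exactly computable in polynomial time. Yet efficient stable recovery needs $\Omega(n/\log n)$ measurements, even if $k$ and $l$ are arbitrarily small powers of $n$.
\item In the second, projection is exactly computable in polynomial time for every mask, and indeed for all nonnegative coordinate weights. Yet efficient stable recovery needs $(kl)^{1-\eta}$ measurements, where $\eta>0$ is any fixed constant.
\end{itemize}
With exponentially secure pseudorandom generators, the second bound becomes $kl/\lambda$ for running time $2^{c\lambda}$. These bounds allow adaptive measurements and full knowledge of the weights. For algorithms that use $G$ as a black box, no cryptographic assumption is needed (Remark~\ref{rem:blackbox}).

Thus the latent dimension and the sparsity \emph{add} in the statistical cost of mismatch, but \emph{multiply} in its worst-case algorithmic cost.

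\subsection{Techniques}

The algorithm is projected gradient descent with a randomized substitute for projection onto the model~\eqref{eq:model}. We sample each coordinate with probability about $\lambda/l$, fit the network to the sample, and absorb the largest $L\approx kl/\lambda$ residuals into the innovation. With probability at least $e^{-\lambda}$ the sample misses the support of $v$.

The difficulty is that a gradient step usually lands far from the model, so a constant-factor approximate projection is too crude for the descent argument. We need leading constant one, for arbitrary residuals and an unbounded range. We obtain it by clipping the loss at a level determined by the trimming step. The sampling error is then paid for by the trimmed coordinates, and a ballot-type inequality controls the residuals above the clipping level.

For the lower bounds, the network outputs a large sparse \emph{key} plus a small pseudorandom \emph{payload}, both computed from one seed. The innovation cancels the key and leaves a signal that cannot be compressed efficiently. The main work is to keep every weighted projection easy. We add a union of subspaces to the range, which answers each query unless the query displays about $k$ coordinates of a key. We then design sparse keys that can be list-decoded from \emph{any} such set of coordinates, even if the key vanishes on all of them.

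\section{BACKGROUND AND RELATED WORK}

\subsection{Generative networks}

The number of measurements needed without mismatch is well understood~\cite{bora,kamath,liuscarlett}. Projected gradient descent was analyzed for linear problems in~\cite{shah} and for nonlinear ones in~\cite{hegde,shah2,liuhan}. Projection itself is hard in the worst case~\cite{lei,keles}. Our lower bounds concern a different obstacle, since projection is easy for our networks.

\subsection{Model mismatch}

The myopic algorithm of~\cite{hegde}, also presented in~\cite{shah2}, extends a method for demixing incoherent manifolds~\cite{spin}. We know of no earlier reduction for the model~\eqref{eq:model} that covers arbitrary networks. A linear $G$ is related to sparse regression with $k$ outlying covariance eigenvalues. For that problem, with unknown covariance, Kelner et al.~\cite{kelner} give an efficient algorithm with $O((l^4+l^2k)\log n)$ samples, together with low-degree evidence of a quadratic gap. Their rescaling method relies on the linear structure.

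\subsection{Robust fitting by subsampling}

Sampling in order to avoid corrupted coordinates is an old idea. It underlies information set decoding~\cite{prange}, RANSAC~\cite{ransac}, and the reduction of Kearns and Li~\cite{kearns} for learning with malicious errors, which also loses a factor of about the dimension. Discarding the largest residuals is the principle of least trimmed squares~\cite{lts}. What we add is the sharp projection inequality of Lemma~\ref{lem:trim}, which lets these ideas operate on indirect measurements.

\subsection{Cryptographic lower bounds}

Chen et al.~\cite{chen} implement pseudorandom generators by ReLU networks. Gupta et al.~\cite{gupta} show that posterior sampling can be hard for a prior whose scores are easy, by placing a preimage of a one-way function in unobserved coordinates. Our first family follows that idea. The second family must in addition remain easy when almost all coordinates are hidden, and its decoder uses a prefix search familiar from heavy-hitter algorithms~\cite{cormode}. The use of a network to generate sparse vectors is from~\cite{kamath}, and the conversion of stable measurements into bits is from~\cite{doba}.

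\section{MAIN ALGORITHM AND ANALYSIS}

We write $\norm{\cdot}$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ with $n\ge3$, and $t_+=\max\{t,0\}$. Logarithms are natural. The vector $x_J$ keeps the coordinates of $x$ in $J$ and sets the others to zero. Let $\Sigma_l$ be the set of $l$-sparse vectors, and put
\[
\cS=\mathrm{Range}(G),\qquad \cS_l=\cS+\Sigma_l .
\]
Sparsity in another orthonormal basis $B$ is handled by replacing $G$ with $B^TG$; masks then refer to that basis. A ReLU network has $d$ hidden layers and an affine output layer.

\subsection{Definitions and assumptions}

We use two standard facts. The first is the bound on the number of cells of a hyperplane arrangement. The second follows from~\cite[Lemma 5.1]{bddw}.

\begin{fact}\label{fact:cells}
As their argument ranges over $\R^D$, any $N$ affine functions produce at most $(N+1)^D$ patterns of the outcomes ``$\ge0$'' and ``$<0$''.
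\end{fact}

\begin{fact}\label{fact:rip}
Let $A\in\R^{m\times n}$ have i.i.d.\ entries that are $N(0,1/m)$ or uniform on $\{\pm1/\sqrt m\}$. On a fixed subspace of dimension $D\ge1$ we have $\frac45\norm{x}^2\le\norm{Ax}^2\le\frac65\norm{x}^2$ for all $x$, except with probability $\exp(O(D)-\Omega(m))$.
\end{fact}

\begin{definition}[Complexity]\label{def:complexity}
The map $G$ has complexity at most $K\ge1$ if $\cS$ is contained in a union of at most $n^K$ affine subspaces of dimension at most $K$.
\end{definition}

Applying Fact~\ref{fact:cells} layer by layer shows that a ReLU network of width $w$ has at most $(w+1)^{kd}$ activation patterns. Hence every network of polynomial width has $K=O(kd)$. By Fact~\ref{fact:rip} and a union bound, $O((K+l)\log n)$ measurements determine the signals in $\cS_l$ stably.

\begin{definition}[Projections]
A \emph{masked $\varepsilon$-projection oracle} takes $z\in\R^n$ and $J\subseteq[n]$, and returns $P_G(z,J)\in\cS$ with
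\[
\norm{(z-P_G(z,J))_J}^2\le\inf_{u\in\cS}\norm{(z-u)_J}^2+\varepsilon .
\]
\emph{Ordinary} projection is the case $J=[n]$. \emph{Weighted} projection takes weights $\omega_i\ge0$ and minimizes $\norm{z-u}_\omega$ over $\cS$, where $\norm{x}_\omega^2=\sum_i\omega_ix_i^2$. It includes masked projection.
\end{definition}

\begin{definition}[RSC/RSS]
A differentiable function $F$ is restricted strongly convex and smooth over a set, with constants $0<\alpha\le\beta$, if for all $x,x'$ in that set the quantity
\[
F(x')-F(x)-\langle\nabla F(x),x'-x\rangle
\]
lies between $\frac\alpha2\norm{x'-x}^2$ and $\frac\beta2\norm{x'-x}^2$.
\end{definition}

The remaining definitions are needed only for the lower bounds.

\begin{definition}[Recovery scheme]
A \emph{$b$-bit recovery scheme} for $(G,l)$ is a pair of Boolean circuits with shared random bits. The encoder maps $x\in\{0,\pm1\}^n$ to $b$ bits, and the decoder maps these bits to a rational vector $\widehat x$. For every $x\in\cS_l\cap\{0,\pm1\}^n$ we require $\norm{\widehat x-x}\le\norm{x}/2$ with probability at least $2/3$. The circuits may depend arbitrarily on $G$. The size of the scheme is their total size.
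\end{definition}

Consider a finite-precision algorithm that takes $m$ linear measurements, possibly adaptive, with polynomially bounded coefficients. Call it \emph{stable} if it attains the above accuracy under arbitrary measurement errors of some inverse-polynomial size. Rounding the measurements turns it into a scheme with $b=O(m\log n)$. For a matrix of signs, no rounding is needed. A lower bound on $b$ therefore gives $m=\Omega(b/\log n)$.

\begin{definition}[Pseudorandom generator]
A map $\pi:\{0,1\}^\lambda\to\{\pm1\}^n$ with circuits of size $n^{O(1)}$ is \emph{$\Gamma$-secure} if no circuit of size $\Gamma$ distinguishes $\pi(s)$, for uniform $s$, from a uniform sign vector with advantage at least $1/2$.
\end{definition}

\begin{assumption}\label{ass:poly}
For each fixed $\eta\in(0,1)$ there are $n^{\omega(1)}$-secure generators with $\lambda=\lceil n^\eta\rceil$.
\end{assumption}

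\begin{assumption}\label{ass:exp}
For some $c>0$ and all large $\lambda$, there are $2^{c\lambda}$-secure generators whenever $\lambda\le n\le2^{c\lambda}$.
\end{assumption}

Assumption~\ref{ass:poly} follows from the existence of one-way functions secure against polynomial-size circuits~\cite{hill}. Assumption~\ref{ass:exp} follows from an exponentially secure length-doubling generator, by the tree construction of~\cite{ggm}. If the length-doubling generator has polylogarithmic depth, then so does the resulting $\pi$.

\begin{algorithm}[t]
\caption{\textsc{Trimmed $\varepsilon$-PGD}}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $F,\beta,p,L,Q,T$; \textbf{Output:} $x_T$
\State $x_0\gets G(0)$
\For{$t=0,\dots,T-1$}
\State $z_t\gets x_t-\nabla F(x_t)/\beta$
\State run $\textsc{Trim}(z_t)$ independently $Q$ times
\State $x_{t+1}\gets$ the result with the least value of $F$
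\EndFor
\Function{Trim}{$z$}
\State put each $i\in[n]$ in $J$ independently w.p.\ $p$
\State $u\gets P_G(z,J)$
\State $E\gets$ indices of the $\min\{L,n\}$ largest $|z_i-u_i|$
\State \Return $u+(z-u)_E$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Contribution I: Correcting mismatch without incoherence}

Our method is Algorithm~\ref{alg:main}. Its iterates lie in the enlarged model $\cS_L$, and they are compared with an arbitrary point of $\cS_l$.

\begin{theorem}\label{thm:upper}
For each $\kappa\in[1,2)$ there is a constant $C$ with the following property. Let $G$ have complexity at most $K$, let $1\le\lambda\le l$ and $0<\zeta<1$, and set
\begin{gather*}
p=\frac{\lambda}{2l},\qquad
L=\Big\lceil C\Big(l+\frac{Kl\log n}{\lambda}\Big)\Big\rceil,\\
Q=\lceil Ce^\lambda\log(T/\zeta)\rceil .
\end{gather*}
Suppose that $F$ satisfies RSC/RSS over $\cS_L$ with $\beta/\alpha=\kappa$. Let $x^*\in\cS_l$ and $\gamma\ge0$ satisfy
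\[
\langle\nabla F(x^*),x-x^*\rangle\ge-\gamma\norm{x-x^*}\quad\text{for all }x\in\cS_L .
\]
Then with probability at least $1-\zeta$, for all $t<T$,
\begin{align*}
\norm{x_{t+1}-x^*}^2\le{}&\Big(2-\frac2\kappa\Big)\norm{x_t-x^*}^2\\
&+C\Big(\frac{\gamma^2}{\alpha^2}+\frac{\varepsilon l}{\lambda}\Big).
\end{align*}
\end{theorem}

One may always take $\gamma=\norm{\nabla F(x^*)}$. No bound is needed on the diameter of $\cS$ or on the size of the innovation. The proof rests on the next lemma, which says that \textsc{Trim} has a reasonable chance of doing almost as well as exact projection onto $\cS_l$.

\begin{lemma}\label{lem:trim}
For each $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Fix $z\in\R^n$, $x^*\in\cS_l$ and $p\in(0,1)$, and let $L\ge2l+2C_\delta K(\log n)/p$. With probability at least $\frac{\delta}{32}(1-p)^l$, the output $x'$ of $\textsc{Trim}(z)$ satisfies
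\[
\norm{z-x'}^2\le\norm{z-x^*}^2+\delta\norm{x'-x^*}^2+\varepsilon/p .
\]
\end{lemma}

\proof
If $L\ge n$ then $x'=z$, so assume $L<n$. Write $x^*=u^*+v^*$ with $u^*\in\cS$ and $v^*\in\Sigma_l$. Let $I$ be the complement of the support of $v^*$, and put $r=z-u^*$ and $\theta=\delta/8$. We condition on $J\subseteq I$, an event of probability at least $(1-p)^l$. The elements of $I$ are still sampled independently. We identify two good events and then argue deterministically.

\emph{Step 1: clipped losses concentrate uniformly.}
To each $u\in\cS$ and $\tau>0$ associate the vectors $a,b\in[0,2]^I$ given by
\[
a_i=\min\{|z_i-u_i|/\tau,\,2\},\qquad b_i=\min\{|r_i|/\tau,\,2\}.
\]
We claim that, with probability at least $1-\theta/4$, all these pairs satisfy
\begin{align}
\sum_{I}(a_i^2-b_i^2)\le{}&\frac1p\sum_{J}(a_i^2-b_i^2)\nonumber\\
&+\theta\sum_I(a_i-b_i)^2+M,\label{eq:unif}
\end{align}
where $M=C_\delta K(\log n)/p$.

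Round all entries of $a$ and $b$ down to multiples of $1/n$. The rounded pair is determined by the signs of
\[
\pm(z_i-u_i)-j\tau/n,\qquad \pm r_i-j\tau/n
\]
for $i\in I$ and $j\in[2n]$. These are at most $8n^2$ affine functions of $(u,\tau)$. By Definition~\ref{def:complexity} and Fact~\ref{fact:cells}, there are at most $n^K(8n^2+1)^{K+1}\le n^{13K}$ rounded pairs.

Fix a rounded pair, and let $q_i=a_i^2-b_i^2$ and $\sigma=\theta/16$. Then $|\sigma q_i|\le1$ and $q_i^2\le16(a_i-b_i)^2$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\[
\mathbb E\exp\Big(-\sigma\sum_Jq_i\Big)\le\exp\Big(p\sum_I(\sigma^2q_i^2-\sigma q_i)\Big).
\]
By Markov's inequality, except with probability $e^{-\Lambda}$,
\[
\sum_Iq_i\le\frac1p\sum_Jq_i+\theta\sum_I(a_i-b_i)^2+\frac{16\Lambda}{p\theta}.
\]
Take $\Lambda=13K\log n+\log(4/\theta)$ and apply a union bound. Undoing the rounding changes each $q_i$ and each $(a_i-b_i)^2$ by at most $4/n$, at a total cost of at most $12/p$. This proves~\eqref{eq:unif}.

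\emph{Step 2: large residuals are not oversampled.}
Order $I$ by decreasing $|r_i|$, and let $N_j$ count the sampled indices among the first $j$. Read in order of decreasing $j$, the averages $N_j/j$ form a nonnegative martingale with mean $p$. By Doob's maximal inequality, with probability at least $1-1/(1+\theta)\ge\theta/2$ we have $N_j\le(1+\theta)pj$ for all $j$. On this event, summation by parts gives
\begin{equation}\label{eq:ballot}
\frac1p\sum_J\phi(|r_i|)\le(1+\theta)\sum_I\phi(|r_i|)
\end{equation}
for every nonnegative nondecreasing function $\phi$. Thus \eqref{eq:unif} and~\eqref{eq:ballot} hold together with conditional probability at least $\theta/4=\delta/32$. Assume that they do.

\emph{Step 3: trimming pays for the sampling error.}
Let $u$ be the answer of the oracle, $g=z-u$, and $\tau=\min_{i\in E}|g_i|$. If $\tau=0$ then $x'=z$ and we are done. Otherwise let $(a,b)$ be the pair associated with $(u,\tau)$, and put
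\[
D=\norm{x'-x^*}^2,\qquad W=\sum_I(r_i^2-4\tau^2)_+ .
\]
For $i\in I\cap E$ we have $(x'-x^*)_i=r_i$. For $i\in I\setminus E$ we have $(x'-x^*)_i=r_i-g_i$ and $|g_i|\le\tau$. It follows that
\begin{equation}\label{eq:WD}
W\le\tfrac43D,\qquad \tau^2\sum_I(a_i-b_i)^2\le D+4L\tau^2 .
\end{equation}
For the first bound, if $i\notin E$ and $|r_i|>2\tau$, use $|r_i-g_i|\ge|r_i|-\tau$ and
\[
\tfrac43(|r_i|-\tau)^2-(r_i^2-4\tau^2)=\tfrac13(|r_i|-4\tau)^2\ge0 .
\]
For the second, use $\tau|a_i-b_i|\le|g_i-r_i|$ off $E$ and $|a_i-b_i|\le2$ on $E$.

The oracle guarantees $\sum_Jg_i^2\le\sum_Jr_i^2+\varepsilon$. Also $\tau^2a_i^2\le g_i^2$ and $\tau^2b_i^2=r_i^2-(r_i^2-4\tau^2)_+$. Hence~\eqref{eq:ballot} gives
\begin{equation}\label{eq:sample}
\frac{\tau^2}p\sum_J(a_i^2-b_i^2)\le(1+\theta)W+\frac\varepsilon p .
\end{equation}
Finally, since $I$ omits at most $l$ indices and $r=z-x^*$ on $I$,
\begin{align*}
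\tau^2\sum_Ia_i^2&\ge\sum_{i=1}^n\min\{g_i^2,\tau^2\}-l\tau^2\\
&=\norm{z-x'}^2+(L-l)\tau^2,\\
\tau^2\sum_Ib_i^2&\le\norm{z-x^*}^2-W .
\end{align*}
Multiply~\eqref{eq:unif} by $\tau^2$ and substitute these two bounds, together with \eqref{eq:WD} and~\eqref{eq:sample}. We obtain
\begin{align*}
\norm{z-x'}^2\le{}&\norm{z-x^*}^2+\theta(W+D)+\varepsilon/p\\
&+(l+4\theta L+M-L)\tau^2 .
\end{align*}
The last term is nonpositive, because $4\theta\le1/2$ and $L\ge2l+2M$. Moreover $\theta(W+D)\le\frac73\theta D\le\delta D$.
\endproof

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
Take $\delta=(2-\kappa)/6$. Since $p\le1/2$, we have $(1-p)^l\ge e^{-2pl}=e^{-\lambda}$. Condition on $x_t$. If $C$ is large, then except with probability $\zeta/T$ one of the $Q$ results, say $x'$, satisfies the inequality of Lemma~\ref{lem:trim} with $z=z_t$. By a union bound, we may assume this for every $t<T$.

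Write $d_t=\norm{x_t-x^*}$ and $d'=\norm{x'-x^*}$. As in~\cite{hegde}, we use the identity
\begin{multline*}
\langle\nabla F(x_t),x-x_t\rangle+\tfrac\beta2\norm{x-x_t}^2\\
=\tfrac\beta2\big(\norm{x-z_t}^2-\norm{x_t-z_t}^2\big).
\end{multline*}
Applying RSS, Lemma~\ref{lem:trim} and RSC in turn gives
\begin{align*}
F(x')&\le F(x_t)+\langle\nabla F(x_t),x^*-x_t\rangle\\
&\qquad+\tfrac\beta2\big(d_t^2+\delta d'^2+\varepsilon/p\big)\\
&\le F(x^*)+\tfrac{\beta-\alpha}2d_t^2+\tfrac\beta2\big(\delta d'^2+\varepsilon/p\big).
\end{align*}
Define
\[
\Psi(x)=\frac2\alpha\big(F(x)-F(x^*)\big)+\frac{\gamma^2}{\delta\alpha^2},
\qquad \xi=\frac{2\varepsilon}p+\frac{\gamma^2}{\delta\alpha^2}.
\]
The preceding bound implies $\Psi(x')\le(\kappa-1)d_t^2+\kappa\delta d'^2+\xi$. On the other hand, RSC at $x^*$ and the inequality $2\gamma y/\alpha\le\delta y^2+\gamma^2/(\delta\alpha^2)$ show that
\[
\Psi(x)\ge(1-\delta)\norm{x-x^*}^2\quad\text{for all }x\in\cS_L .
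\]
Use this to eliminate $d'$. Since $1-\delta-\kappa\delta\ge1-3\delta=\kappa/2$, we get
\[
\frac{\Psi(x')}{1-\delta}\le\frac2\kappa\big((\kappa-1)d_t^2+\xi\big).
\]
The selection rule gives $\Psi(x_{t+1})\le\Psi(x')$, so the left side is at least $d_{t+1}^2$. This is the claimed bound. \hfill$\blacksquare$

\medskip
We next verify the hypotheses for compressive sensing.

\begin{corollary}\label{cor:cs}
Let $G$ have complexity at most $K$, and let $1\le\lambda\le l$. Fix $x\in\R^n$ and $x^*\in\cS_l$. Let $A$ be as in Fact~\ref{fact:rip}, with
\[
m\ge C'\Big(l\log n+\frac{Kl\log^2n}{\lambda}\Big)
\]
for a large absolute constant $C'$, and let $y=Ax+e$. Run Algorithm~\ref{alg:main} on $F(\cdot)=\frac12\norm{y-A\,\cdot}^2$, with $\beta=6/5$ and the parameters of Theorem~\ref{thm:upper} for $\kappa=3/2$. With probability at least $1-\zeta-\exp(-\Omega(m))$,
\begin{align*}
\norm{x_T-x}\le{}&(2/3)^{T/2}\norm{x_0-x^*}\\
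&+O\big(\norm{x-x^*}+\norm{e}+\sqrt{\varepsilon l/\lambda}\big).
\end{align*}
\end{corollary}

\proof
The set $\cS_L-\cS_L$ lies in at most $n^{2K+2L}$ linear subspaces of dimension at most $2K+2L+1$. Apply Fact~\ref{fact:rip} to each of them and to the span of $x-x^*$. Except with probability $\exp(-\Omega(m))$, RSC/RSS holds over $\cS_L$ with $\alpha=4/5$ and $\beta=6/5$, and we may take
\[
\gamma=\sqrt\beta\,\norm{y-Ax^*}=O(\norm{x-x^*}+\norm e).
\]
Now iterate Theorem~\ref{thm:upper}.
\endproof

For $l\ge\log n$, the choice $\lambda=\log n$ gives $m=O(Kl\log n)$ with polynomially many oracle calls. For a ReLU network of polynomial width, this is $O(kdl\log n)$.

\begin{remark}
If $\varepsilon>0$, then Lemma~\ref{lem:trim} and Theorem~\ref{thm:upper} only require $\cS$ to lie within distance $\sqrt{\varepsilon/n^3}$ of the union in Definition~\ref{def:complexity}. Indeed, if $\tau^2\le\varepsilon/n$ then $\norm{z-x'}^2\le\varepsilon$. For larger $\tau$, moving $u$ to the union changes each $a_i$ by at most $1/n$, which affects only the constant in~\eqref{eq:unif}. Taking a net, we see that the theorem covers any $L_0$-Lipschitz map on the unit ball of $\R^k$, with $K\log n=O(k\log(n+L_0/\sqrt\varepsilon))$.
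\end{remark}

\subsection{Contribution II: Matching lower bounds}

We now construct networks for which projection is easy but mismatch is hard to correct. The projection algorithms are exact on rational inputs, and may use a polynomial-size table fixed together with the network.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge C$ and $k,l\le n$, and let $\pi:\{0,1\}^\lambda\to\{\pm1\}^n$ be $\Gamma$-secure. In each case below there is a ReLU network $G$ of size $n^{O(1)}$, with latent dimension and complexity at most $k$, such that $(G,l)$ has no recovery scheme with at most $n/10$ bits and size at most $\Gamma-Cn$.
\begin{itemize}
\item[(a)] If $k\ge2\lambda+3$ and $l\ge\lambda$, ordinary projection onto $\cS$ is computable in polynomial time.
\item[(b)] If $kl\ge C\lambda n\log^2n$, weighted projection onto $\cS$ is computable in polynomial time, for all weights.
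\end{itemize}
The depth of $G$ is $O(\mathrm{depth}(\pi))+(\log n)^{O(1)}$.
\end{theorem}

Both parts use the same kind of range. Let $V$ be the span of integer vectors $v_1,\dots,v_r\in\R^n$. To each seed $s\in\{0,1\}^\lambda$ we will assign an integer vector $w_s\in V$, its key. Put $R=16n^2$ and
\begin{equation}\label{eq:range}
\cS=(V+\Sigma_1)\cup\bigcup_s\{Rw_s+t\pi(s):0\le t\le1\}.
\end{equation}
This set lies in $n$ subspaces of dimension at most $r+1$ and $2^\lambda$ lines. Its complexity is therefore at most $r+\lambda+1$. We need three lemmas.

\begin{lemma}\label{lem:network}
Suppose that a Boolean circuit of size $n^{O(1)}$ and depth $d_0$ computes $s\mapsto(w_s,\pi(s))$, and that $r,\lambda\le n$. Then the set~\eqref{eq:range} is exactly the range of a ReLU network of size $n^{O(1)}$, depth $O(d_0+\log n)$ and latent dimension $r+\lambda+3$.
\end{lemma}

\proof
ReLU networks compute minima, maxima and absolute values exactly. Write $\clip(y,\rho)=\max\{-\rho,\min\{y,\rho\}\}$. The latent variables are $\theta,b,c\in\R$, $a\in\R^r$ and $\xi\in\R^\lambda$. With $\rho=(-\theta)_+$ and the standard basis vectors $\mathbf e_i$, define
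\begin{align*}
G_1={}&\sum_{j=1}^r\clip(a_j,\rho)\,v_j\\
&+\sum_{i=1}^n\clip\big(c,(\rho-|b-2i\rho|)_+\big)\,\mathbf e_i .
\end{align*}
At most one term of the second sum is nonzero. Thus $G_1$ vanishes for $\theta\ge0$, and its range over $\theta<0$ is $V+\Sigma_1$.

Next let $t=\min\{\theta_+,|\xi_1|,\dots,|\xi_\lambda|\}$, and put
\[
t_1=\min\{t,1\},\qquad t_2=\min\{(t-1)_+,1\}.
\]
Let $s_i$ be the indicator of $\xi_i>0$. For $\tau\in\{t_1,t_2\}$ we have $0\le\tau\le|\xi_i|$, so $\min\{\tau,(\xi_i)_+\}=\tau s_i$. Run the circuit on these values, implementing AND by the minimum, OR by the maximum, and NOT by $y\mapsto\tau-y$. This produces $\tau$ times each output bit. Linear combinations of these values and of $\tau$ give
\[
G_2=t_1Rw_s+t_2\pi(s).
\]
This vector is zero if $\theta\le0$, and lies in $V$ if $t\le1$. For $t\ge1$ it traces exactly the segments in~\eqref{eq:range}. So $G=G_1+G_2$ has the required range.
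\endproof

The purpose of the piece $V+\Sigma_1$ is that a segment can be the answer to a projection query only when the query is very close to it.

\begin{lemma}\label{lem:shield}
Fix $z$ and weights $\omega$. If $u=Rw_s+t\pi(s)$, with $0\le t\le1$, satisfies $\norm{z-u}_\omega<\dist_\omega(z,V+\Sigma_1)$, then
\[
\norm{z-u}_\omega<2n\dist_\omega(\pi(s),V).
\]
\end{lemma}

\proof
Let $\rho=\dist_\omega(z,V)$. Correcting the coordinate that contributes most to this distance gives $\dist_\omega(z,V+\Sigma_1)\le\rho\sqrt{1-1/n}$. Hence $\norm{z-u}_\omega<(1-\frac1{2n})\rho$. Since $w_s\in V$, the triangle inequality gives
\[
\rho\le\norm{z-u}_\omega+\dist_\omega(\pi(s),V).
\]
Together these imply $\rho<2n\dist_\omega(\pi(s),V)$, and the claim follows.
\endproof

The last lemma provides the keys for part (b). Their sparsity is inversely proportional to the number $h$ of coordinates needed to decode them. This is the source of the product $kl$.

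\begin{lemma}\label{lem:keys}
Let $h\le n$ be a power of two, and let $1\le\lambda\le n$. There are a space $V$, spanned by $r\le C_0h\log n$ vectors in $\{0,\pm1\}^n$ for an absolute constant $C_0\ge1$, and integer keys $w_s\in V$, with the following properties.
\begin{itemize}
\item[(i)] Each key has at most $30\lambda(n/h)\log n$ nonzero entries. The map $s\mapsto w_s$ has circuits of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$.
\item[(ii)] For every $J\subseteq[n]$ of size $h$ and every $y\in\{\pm1\}^n$, some $v\in V$ has $v_J=y_J$ and $\norm v_\infty\le2\sqrt h$.
\item[(iii)] Given any $J$ of size $h$ and any integer vector $y$, one can list in polynomial time all seeds $s$ with $(w_s)_J=y_J$.
\end{itemize}
\end{lemma}

\proof
We fix three objects by the probabilistic method.

\emph{Blocks.} There are sets $B_1,\dots,B_h\subseteq[n]$, each of size at most $b=\lceil4(n/h)\log n\rceil$, such that every $J$ of size $h$ is disjoint from at most $h/2$ of them. To see this, form each block from $b$ independent uniform points. A block misses a fixed $J$ with probability at most $e^{-hb/n}\le n^{-4}$. A union bound over $J$ and over the set of blocks that miss it bounds the failure probability by $n^h2^hn^{-2h}<1$.

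\emph{Labels.} Consider the binary tree of all strings $\sigma$ of length at most $\lambda$. We give each node a label $H(\sigma)\in[h]^3$. For $I\subseteq[h]$, call a node \emph{$I$-alive} if it and all its ancestors have labels in $I^3$. We require that, whenever $|I|\le h/2$, fewer than $2h$ nodes are $I$-alive.

Choose the labels uniformly and $2h$-wise independently. If $2h$ nodes are $I$-alive, then some subtree containing the root has exactly $2h$ nodes, all labelled in $I^3$. The number of such subtrees is at most the Catalan number of index $2h$, hence at most $4^{2h}$. Each is labelled in $I^3$ with probability at most $8^{-2h}$. A union bound over subtrees and over $I$ bounds the failure probability by $2^h4^{2h}8^{-2h}<1$.

To generate such labels, embed the nodes in a binary field with $2^{\max\{\lambda+1,\,3\log_2h\}}$ elements. Evaluate a random polynomial of degree less than $2h$, and keep $3\log_2h$ bits of the value. So a suitable $H$ exists with circuits of polynomial size and polylogarithmic depth.

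\emph{Interpolation.} Apply Fact~\ref{fact:rip} to all coordinate subspaces of dimension $h$. It yields $\Phi\in\{\pm1\}^{n\times h'}$, with $h'=O(h\log n)$, such that any $h$ rows form a matrix $\Phi_J$ with $\Phi_J\Phi_J^T\succeq\frac45h'\,\mathrm{Id}$.

Let $V$ be spanned by the columns of $\Phi$ and the indicator vectors $\mathbf 1_{B_j}$. The least-norm solution $c$ of $(\Phi c)_J=y_J$ has $\norm c^2\le5h/(4h')$. Thus $\norm{\Phi c}_\infty\le\sqrt{h'}\norm c\le2\sqrt h$, which proves (ii).

Let $\nu(s)\in[2^\lambda]$ be one plus the integer with binary digits $s$, and define
\[
w_s=\nu(s)\sum_{\sigma\text{ prefix of }s}\ \sum_{j=1}^3\mathbf 1_{B_{H(\sigma)_j}} .
\]
The support has size at most $3(\lambda+1)b\le30\lambda(n/h)\log n$. Computing $w_s$ takes $\lambda+1$ parallel evaluations of $H$, table lookups and integer arithmetic. This proves (i).

For (iii), suppose that $(w_s)_J=y_J$. If $y_i\ne0$ for some $i\in J$, then $y_i/\nu(s)\in[3\lambda+3]$, which leaves at most $3\lambda+3$ candidates for $s$. If $y_J=0$, then every block used by $s$ misses $J$. So $s$ is an $I$-alive leaf for $I=\{j:B_j\cap J=\emptyset\}$, and $|I|\le h/2$. A search from the root finds all $I$-alive nodes with $O(h)$ evaluations of $H$. In either case we test each candidate.
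\endproof

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
In case (a), let $V$ be the span of the first $\lambda$ coordinate vectors, and let $w_s=(s,0,\dots,0)$.

In case (b), the hypothesis and $l\le n$ give $k\ge C\lambda\log^2n$. For large $C$ we therefore have $\lambda+3\le k/2$, and there is a largest power of two $h$ with $C_0h\log n\le k/2$. Take $V$ and the keys from Lemma~\ref{lem:keys}. Since $h>k/(4C_0\log n)$, each key has at most $120C_0\lambda n(\log^2n)/k\le l$ nonzero entries.

In both cases the keys are $l$-sparse and $r+\lambda+3\le k$. Lemma~\ref{lem:network} gives a network with range~\eqref{eq:range} and with the stated size, depth, latent dimension and complexity.

\emph{Projection is easy.}
We project onto $V+\Sigma_1$ by solving $n$ linear least-squares problems. Projection onto any one segment is also elementary. It therefore suffices to compute a list that contains every seed $s$ whose segment has a point $u$ strictly closer to $z$ than $V+\Sigma_1$ is.

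In case (a), Lemma~\ref{lem:shield} gives $\norm{z-u}<2n^{3/2}$. Thus $|z_i-Rs_i|<R/2$ for $i\le\lambda$, and rounding $z/R$ gives the only candidate.

In case (b), let $J$ index the $h$ largest weights, and let $\omega_0$ be the least of these. Take $v\in V$ from Lemma~\ref{lem:keys}(ii) with $y=\pi(s)$. The vector $\pi(s)-v$ vanishes on $J$. Elsewhere its entries have magnitude at most $3\sqrt n$ and weight at most $\omega_0$. So $\dist_\omega(\pi(s),V)\le3n\sqrt{\omega_0}$, and Lemma~\ref{lem:shield} gives
\[
\norm{z-u}_\omega<6n^2\sqrt{\omega_0}.
\]
This forces $\omega_0>0$. For $i\in J$ it yields $|z_i-u_i|<6n^2$, and hence $|z_i-R(w_s)_i|<R/2$. Rounding $z/R$ therefore reveals $(w_s)_J$, and Lemma~\ref{lem:keys}(iii) supplies the list.

\emph{Recovery is hard.}
For every seed,
\[
\pi(s)=\big(Rw_s+\pi(s)\big)-Rw_s\in\cS_l .
\]
Given a scheme with at most $n/10$ bits, we test a sign vector $x$ as follows. Encode and decode it, and accept if the signs of $\widehat x$ differ from $x$ in at most $n/4$ places. Each wrong sign contributes at least one to $\norm{\widehat x-x}^2$, so $\pi(s)$ is accepted with probability at least $2/3$.

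Now let $x$ be uniform, and fix the random bits. The decoder has at most $2^{n/10}$ possible outputs. By Hoeffding's inequality, $x$ is within Hamming distance $n/4$ of a fixed sign vector with probability at most $e^{-n/8}$. So the test accepts with probability at most
\begin{equation}\label{eq:uniform}
2^{n/10}e^{-n/8}\le e^{-n/20}<1/6 .
\end{equation}
The advantage exceeds $1/2$, and it does so for some fixed choice of the random bits. The test adds $O(n)$ gates to the scheme, so the scheme has size greater than $\Gamma-Cn$. \hfill$\blacksquare$

\begin{corollary}\label{cor:lower}
Fix $a>0$, and let $n^a\le k,l\le n$ with $n\to\infty$. In each case below there are polynomial-size ReLU networks, with latent dimension and complexity at most $k$, that have the stated properties.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:poly}: ordinary projection takes polynomial time, and every polynomial-size recovery scheme uses $\Omega(n)$ bits.
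\item[(ii)] Under Assumption~\ref{ass:poly}, for any fixed $\eta>0$: weighted projection takes polynomial time, and every polynomial-size scheme uses $\Omega(\min\{n,(kl)^{1-\eta}\})$ bits.
\item[(iii)] Under Assumption~\ref{ass:exp}, for a large constant $C_1$ and any integer $\lambda$ with $C_1\log n\le\lambda\le\min\{k,l\}/(C_1\log^2n)$: weighted projection takes polynomial time, and every scheme of size at most $2^{c\lambda-1}$ uses $\Omega(\min\{n,kl/(\lambda\log^2n)\})$ bits.
\end{itemize}
\end{corollary}

\proof
For (i), apply Theorem~\ref{thm:lower}(a) with $\lambda=\lceil n^{a/2}\rceil$. For the other parts, apply Theorem~\ref{thm:lower}(b) in a dimension $n_0\le n$ and pad the output with zeros. Padding preserves the projection algorithm, the complexity bound and the lower bound.

In (ii) we may assume that $\eta$ is small, and we take $n_0=\min\{n,\lfloor(kl)^{1-\eta}\rfloor\}$ and $\lambda=\lceil n_0^{\eta/2}\rceil$. In (iii) we take $n_0=\min\{n,\lfloor kl/(C_1\lambda\log^2n)\rfloor\}$; here $\lambda\ge C_1\log n$ ensures $Cn\le2^{c\lambda-1}$. In both cases $k,l\le n_0$ and $kl\ge C\lambda n_0\log^2n_0$, as required.
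\endproof

An oracle call on these networks costs polynomial time, so the bounds also apply to finite-precision algorithms that use the oracles. Since $n$ measurements always suffice, Corollaries~\ref{cor:cs} and~\ref{cor:lower}(iii) match. In the range of (iii), for networks of complexity at most $k$ with tractable masked projections, the number of measurements needed for stable recovery in time $2^{\Theta(\lambda)}$ is
\[
\min\{n,\;kl/\lambda\}
\]
up to polylogarithmic factors. If $\pi$ has polylogarithmic depth, the same holds for networks of latent dimension $k$ and polylogarithmic depth.

\begin{remark}\label{rem:blackbox}
The lower bounds are unconditional for black-box schemes. Let $\pi$ be an arbitrary function, so that $G$ still has complexity at most $k$ but may be large. Consider a scheme with at most $n/10$ bits that works for every $\pi$, with unlimited computation and $q$ evaluations of $G$ or projections of the kind allowed in Theorem~\ref{thm:lower}. Each call reads $O(n)$ values of $\pi$. Choose $\pi$, $s$ and $x$ uniformly and independently, and run the test above on $x$. It reads $\pi(s)$ with probability $O(nq2^{-\lambda})$. Otherwise its outcome is unchanged if we overwrite $\pi(s)$ with $x$. By~\eqref{eq:uniform}, $2/3\le1/6+O(nq2^{-\lambda})$, so $q=\Omega(2^\lambda/n)$.
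\end{remark}

\section{DISCUSSION}

The program of~\cite{hegde} reduces inverse problems to projections onto the range of a network. Our results locate the limits of that program under sparse mismatch. Without a geometric hypothesis such as incoherence, ordinary projections do not suffice. Masked projections suffice for every ReLU network, at a price of about $kl$ measurements. General coordinate weights, and hence iteratively reweighted least squares, cannot lower that price in the worst case.

Several questions remain. Our upper and lower bounds differ by polylogarithmic factors, and Theorem~\ref{thm:upper} keeps the condition $\beta/\alpha<2$ of~\cite{hegde}. The hard networks are nonlinear, so we do not know whether $kl$ is optimal for linear generators. Finally, the hard signals arise when the innovation cancels a large localized feature of the base signal. It would be useful to find a condition, weaker than incoherence and checkable on trained networks, that excludes this cancellation and restores the additive bound.

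\end{document}
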